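\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Accelerated proximal gradient methods for linear feasibility:\\
The sharp modulus of continuity of the limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moursi, Naguib, Pavlovic and Vavasis showed that, on affine-quadratic problems, the accelerated proximal gradient method (APG, or FISTA) converges to the projection of its starting point onto the solution set. They also showed that this fails for a line and the nonnegative quadrant. We ask how the limit depends on the starting point when APG is applied to an affine subspace and the nonnegative orthant. Without acceleration the dependence is nonexpansive. With the classical acceleration, we prove that moving the starting point by $\eta$ moves the limit by $O(\log^{-2}(1/\eta))$, and that the exponent $2$ cannot be improved, already in $\RR^{12}$. In particular, on a fixed linear feasibility problem the limit need not be H\"older continuous of any order. For a line that cuts a triangle from the quadrant we find the exact H\"older exponent. It is $4/5$ if the line meets an axis at $30$, $45$ or $60$ degrees, and $2/3$ otherwise. All results extend to the Chambolle--Dossal parameters.
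\end{abstract}

\section{Introduction}

Our standing assumptions are that
\[
\boxed{\begin{array}{l}
X \text{ is a real Hilbert space},\quad f\colon X\to\RR \text{ is convex and $\beta$-smooth},\\
g\colon X\to\left]-\infty,+\infty\right] \text{ is convex, lower semicontinuous and proper},\\
F:=f+g,\qquad S:=\operatorname{argmin}F\neq\varnothing,\qquad \mu:=\min F(X).
\end{array}}
\]
The proximal gradient method (PGM) iterates the nonexpansive operator
$T:=\operatorname{Prox}_{g/\beta}(\operatorname{Id}-\frac1\beta\nabla f)$.
APG starts from $y_0:=x_0$ and updates via
\begin{equation}\label{eq:APG}
x_{k+1}=Ty_k,\qquad y_{k+1}=x_{k+1}+\alpha_k(x_{k+1}-x_k),\qquad
\alpha_k:=\frac{t_k-1}{t_{k+1}}.
\end{equation}
We fix one of the standard parameter sequences \cite{Nes,BT,CD}:
\begin{equation}\label{eq:t}
\boxed{t_k=1+\frac{k}{a-1}\ \text{ with } a\ge3;\qquad\text{or}\qquad
t_0=1,\ \ t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}{2},\ \ a:=3.}
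\end{equation}
The iterates converge weakly to a point of $S$; see \cite{CD} for $a>3$ and \cite{BFN,JR} for $a=3$. We denote this point by $Rx_0$ and call $R\colon X\to S$ the \emph{limit map}.

\begin{example}[linear feasibility]\label{ex:LF}
Let $V=\RR^d_+$, let $U$ be an affine subspace of $\RR^d$ that meets $V$, and set $f=\frac12\dist^2(\cdot,V)$, $g=\iota_U$ and $\beta=1$. Then $S=U\cap V$ and $T=P_UP_V$, so PGM is the method of alternating projections.
\end{example}

Moursi, Naguib, Pavlovic and Vavasis \cite{MNPV} proved that $R=P_S$ for affinely constrained least squares. In \cite[Section~6]{MNPV} they gave a planar instance of Example~\ref{ex:LF} in which momentum carries the iterates past the PGM limit and into the relative interior of $S$. Both $P_S$ and the limit map of PGM are nonexpansive. This suggests the following question.
\begin{quote}
\emph{On a fixed linear feasibility problem, how accurately must one know the starting point in order to know which solution APG selects?}
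\end{quote}

\paragraph{Related work.}
Strong convergence in the affine-quadratic case is proved in \cite{BBGM}, and it can fail in general \cite{BTu}. The planar example is revisited numerically in \cite[Example~6.2]{BM}. These results concern one orbit at a time.

Pairs of orbits have been compared in the literature on algorithmic stability. For quadratics they separate at most polynomially fast \cite{CJY,AK}. The closest work to ours is by Attia and Koren \cite{AK}; see also Yuan and Ma \cite[Appendix~F]{YM}. Given two nearby starting points, Attia and Koren build a smooth convex function on which the two orbits separate exponentially fast. Their function depends on the two points, so their theorem does not determine the regularity of $R$ for any one problem.

We borrow their mechanism, a resonance caused by switching the curvature on and off. The new difficulty is to sustain the switching with a fixed finite set of inequalities, because an oscillation that drives it decays geometrically. We overcome this with \emph{inelastic collapse}, the accumulation of collisions known from the theory of granular media \cite{BeM,MY}.

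\paragraph{Contribution.}
Our results are as follows.
\begin{enumerate}[label=\fbox{R\arabic*}]
\item Under quadratic growth, and hence in Example~\ref{ex:LF}, the map $R$ has the modulus of continuity $C\log^{-(a-1)}(1/\eta)$ on bounded sets (Theorem~\ref{thm:upper}).
\item Our main result is that the exponent $a-1$ is optimal within Example~\ref{ex:LF}, with $d=12$ and $\dim U=5$ (Theorem~\ref{thm:lower}). Thus the number of digits of $x_0$ needed to determine $N$ digits of the limit can be exponential in $N$.
\item For a line that cuts a triangle from $\RR^2_+$, the optimal H\"older exponent of $R$ is $\frac{a+1}{a+2}$ for three exceptional angles and $\frac{a-1}{a}$ for all others (Theorem~\ref{thm:plane}). For the example of \cite{MNPV} it is $4/5$.
\end{enumerate}

\begin{remark}
We know of no earlier instance of Example~\ref{ex:LF} for which $R$ was shown not to be locally Lipschitz.
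\end{remark}

\paragraph{Organization and notation.}
Section~\ref{sec:frame} describes the elementary motions from which our orbits are assembled. Sections~\ref{sec:upper}, \ref{sec:lower} and \ref{sec:plane} prove R1, R2 and R3. Two longer computations are in the appendices. We write $s_+:=\max\{s,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $P\asymp Q$ means $cQ\le P\le CQ$.

\section{A general framework: coasting, oscillation and rebounds}\label{sec:frame}

An \emph{orbit} is a solution of \eqref{eq:APG}, possibly started at a later index $k$ from an arbitrary \emph{state} $(x_k,y_k)$. \emph{Step $k$} is the passage from index $k$ to index $k+1$. We set
\[
m_k:=y_k-x_k,\qquad z_k:=x_k+t_km_k,\qquad
\nu_k:=\alpha_1\cdots\alpha_{k-1},\qquad \rho_k:=t_k\nu_k ,
\]
where $k\ge1$ in the last two definitions. From $t_{k+1}\alpha_k=t_k-1$ we get
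\begin{equation}\label{eq:z}
z_{k+1}=z_k+t_k(x_{k+1}-y_k),\qquad \rho_k-\rho_{k+1}=\nu_k .
\end{equation}
Both choices in \eqref{eq:t} satisfy $\alpha_0=0$, $0<\alpha_k<1$ for $k\ge1$, $t_k\sim k/(a-1)$, and
\begin{equation}\label{eq:alpha}
\alpha_k=1-\frac ak+O(k^{-3/2}),\qquad \alpha_{k+1}-\alpha_k=\frac a{k^2}+O(k^{-5/2}).
\end{equation}
Indeed, in the first case $\alpha_k=k/(k+a)$. In the second, $t_{k+1}-t_k=\frac12+O(1/k)$, and $1-\alpha_k$ is an analytic function of $1/t_k$ with leading term $3/(2t_k)$. It follows that $k^a\nu_k$ and $k^{a-1}\rho_k$ have positive limits.

An orbit, or one of its coordinates, \emph{coasts} at step $l$ if $x_{l+1}=y_l$. For as long as it coasts from an index $k\ge1$ on, we have
\begin{equation}\label{eq:coast}
z_l=z_k,\qquad m_l=\frac{m_k}{\nu_k}\,\nu_l,\qquad x_l=z_k-\frac{m_k}{\nu_k}\,\rho_l .
\end{equation}

The next lemma describes the motion under constant curvature.

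\begin{lemma}\label{lem:osc}
Let $0<\vartheta<\pi/2$. There are weights $W_k\asymp k^{a/2}$ with $W_{k+1}/W_k=1+O(1/k)$, and angles $\vartheta_k$ with $\vartheta-\vartheta_k\asymp k^{-2}$, with the following property. Let $k$ be large, let a real orbit satisfy $x_{l+1}=y_l\cos^2\vartheta$ for $l\ge k$, and set
\[
Y_i:=\frac{W_{k+i}\,x_{k+i}}{W_k\cos^i\vartheta}.
\]
Let $Y^\theta$ be the sequence of the form $c_1\cos i\theta+c_2\sin i\theta$ that agrees with $Y$ at $i=0,1$. Then the following hold.
\begin{enumerate}
\item $|Y_i-Y_i^{\vartheta}|\le Ck^{-1}(|Y_0|+|Y_1|)$ for all $i\ge0$.
\item $|Y_i-Y_i^{\vartheta_k}|\le C_ik^{-5/2}(|Y_0|+|Y_1|)$ for each fixed $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\ge2$ write $\alpha_{l-1}=e^{-2\gamma_l}$, and define $W_2:=1$ and $W_{l+1}:=W_le^{(\gamma_l+\gamma_{l+1})/2}$. By \eqref{eq:alpha},
\[
\gamma_l=\frac a{2l}+O(l^{-3/2}),\qquad \gamma_l-\gamma_{l+1}=\frac a{2l^2}+O(l^{-5/2}).
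\]
For $l=k+i>k$, the recursion $x_{l+1}=\cos^2\vartheta\,((1+\alpha_{l-1})x_l-\alpha_{l-1}x_{l-1})$ becomes
\begin{align*}
Y_{i+1}&=2\cos\vartheta\,\cosh(\gamma_l)\,e^{(\gamma_{l+1}-\gamma_l)/2}\,Y_i
-e^{(\gamma_{l+1}-2\gamma_l+\gamma_{l-1})/2}\,Y_{i-1}\\
&=2\cos\vartheta\Big(1+\frac{a(a-2)}{8l^2}+O(l^{-5/2})\Big)Y_i-\big(1+O(l^{-5/2})\big)Y_{i-1}.
\end{align*}
The matrix of the limiting recursion is similar to the rotation by $\vartheta$, and the perturbations have sum $O(1/k)$. This gives (i). For (ii), define $\vartheta_k$ by $\cos\vartheta_k=(1+\frac{a(a-2)}{8k^2})\cos\vartheta$.
\end{proof}

A \emph{one-wall orbit} is a real orbit of the operator
\[
T_\vartheta(s):=s\quad(s\ge0),\qquad T_\vartheta(s):=s\cos^2\vartheta\quad(s<0).
\]
We call step $k$ a \emph{contact} if $y_k<0$.

\begin{lemma}\label{lem:wall}
The contacts of a one-wall orbit form a finite, possibly empty, interval of integers. If there is a contact, then after the last one the orbit coasts with $m_k>0$ and $z_k>0$. In particular, there are $A_0,B_0>0$ such that, for every $\lambda>0$, the orbit with $x_0=y_0=-\lambda$ satisfies
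\begin{equation}\label{eq:launch}
x_k=\lambda(A_0-B_0\rho_k)
\end{equation}
after its last contact, whose index does not depend on $\lambda$.
\end{lemma}

\begin{proof}
If all late steps were contacts, then $x_l<0$ for all large $l$. This contradicts Lemma~\ref{lem:osc}(i). If $y_{k-1}<0\le y_k$, then $x_k<0$, so $m_k>0$. The orbit then coasts forever, and $z_k>0$. The last claim follows from \eqref{eq:coast} and the positive homogeneity of $T_\vartheta$.
\end{proof}

\section{A logarithmic modulus under quadratic growth}\label{sec:upper}

In this section we assume that, for some $\kappa>0$,
\begin{equation}\label{eq:QG}
\boxed{(\forall x\in X)\qquad F(x)-\mu\ge\tfrac\kappa2\dist^2(x,S).}
\end{equation}

\begin{fact}[Hoffman \cite{Hof}]\label{fact:Hof}
Suppose that a finite system $\langle g_i,x\rangle\le b_i$ in a Euclidean space has a nonempty solution set $Q$. Then there is $C$ such that $\dist^2(x,Q)\le C\sum_i(\langle g_i,x\rangle-b_i)_+^2$ for all $x$.
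\end{fact}

Applied inside $U$, this shows that Example~\ref{ex:LF} satisfies \eqref{eq:QG}. Polynomial rates for APG under such conditions are known; see \cite{LWL,ADLR}. We need a version that is uniform in $x_0$, so we give the short proof.

\begin{lemma}\label{lem:rate}
There is $C$ such that, for all $x_0\in X$ and $k\ge1$, each of $x_k$, $y_k$ and $z_k$ lies within $Ck^{1-a}\dist(x_0,S)$ of $Rx_0$.
\end{lemma}

\begin{proof}
Let $y\in X$ and set $v:=\beta(y-Ty)-\nabla f(y)+\nabla f(Ty)\in\partial F(Ty)$. The function $\psi:=\frac\beta2\|\cdot\|^2-f$ is convex and $\beta$-smooth, and $v=\nabla\psi(y)-\nabla\psi(Ty)$. Hence, by \cite[Theorem~18.15]{BC},
\[
\psi(Ty)-\psi(y)-\langle\nabla\psi(y),Ty-y\rangle\ge\tfrac1{2\beta}\|v\|^2.
\]
Adding the subgradient inequalities for $f$ at $y$ and for $g$ at $Ty$ gives, for every $x$,
\begin{equation}\label{eq:three}
F(x)-F(Ty)\ge\tfrac\beta2\|x-Ty\|^2-\tfrac\beta2\|x-y\|^2+\tfrac1{2\beta}\|v\|^2 .
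\end{equation}
Since $F(Ty)-\mu\le\|v\|\dist(Ty,S)$, assumption \eqref{eq:QG} yields $\frac1{2\beta}\|v\|^2\ge q(F(Ty)-\mu)$, where $q:=\kappa/(4\beta)$. Set
\[
E_k:=(1+q)(F(x_k)-\mu)+\tfrac\beta2\|x_k-x_{k-1}\|^2 .
\]
Taking $(x,y)=(P_Sx_0,x_0)$ in \eqref{eq:three} shows that $E_1\le C\dist^2(x_0,S)$. Taking $(x,y)=(x_k,y_k)$ shows that
\[
E_{k+1}\le\max\{(1+q)^{-1},\alpha_{k-1}^2\}\,E_k .
\]
The maximum equals $\alpha_{k-1}^2$ from some index on. Therefore $\|x_k-x_{k-1}\|\le Ck^{-a}\dist(x_0,S)$, and the claims follow.
\end{proof}

\begin{theorem}[modulus of continuity of the limit]\label{thm:upper}
Suppose that \eqref{eq:QG} holds and let $D\subseteq X$ be bounded. Then there is $C$ such that all $x,x'\in D$ with $0<\|x-x'\|\le\frac12$ satisfy
\[
\|Rx-Rx'\|\le C\Big(\log\frac1{\|x-x'\|}\Big)^{-(a-1)} .
\]
\end{theorem}

\begin{proof}
Set $\eta:=\|x-x'\|$. Because $T$ is nonexpansive and $0\le\alpha_k\le1$, the two orbits satisfy $\|x_k-x_k'\|\le3^k\eta$. By Lemma~\ref{lem:rate}, $\|Rx-Rx'\|\le3^k\eta+Ck^{1-a}$. Now take $k=\lceil\frac12\log_3(1/\eta)\rceil$.
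\end{proof}

\section{Sharpness for the orthant and an affine subspace}\label{sec:lower}

To match Theorem~\ref{thm:upper}, a perturbation must grow exponentially for about $K$ steps, until it is almost as large as the greatest possible momentum, which is of order $K^{-a}$. We now construct a problem in which this happens for arbitrarily large $K$.

We choose a large integer $n$, then a small $\eps>0$, and finally a large integer $K$. The problem will depend on $n$ and $\eps$ only. In this section and in Appendix~\ref{app:A}, constants may depend on $a$ and $n$, but not on $\eps$ or $K$. Set
\[
\omega:=\pi/n,\qquad A:=\sin\omega,\qquad B:=3\pi/(2n).
\]
On $\RR^5$, with coordinates $(p,r,u,v,w)$, define
\begin{align*}
\Psi&:=\tfrac14(Au+Bv)_+^2+\tfrac14(Au-Bv)_+^2+\tfrac12(-Au)_+^2,\\
\Phi_0&:=\tfrac16(p-\eps r-\eps u)_+^2+\tfrac16(-p-\eps r-\eps u)_+^2+\tfrac14(r-1)_+^2+\Psi,\\
\Phi&:=\Phi_0+\tfrac18(v-w)_+^2 .
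\end{align*}
Thus $\Phi(x)=\frac12\sum_{i=1}^7(\langle g_i,x\rangle-b_i)_+^2$, where $\Phi(0)=0$ and
\begin{equation}\label{eq:frame}
\sum_{i=1}^7\langle g_i,x\rangle^2
=\tfrac23p^2+\tfrac23\eps^2(r+u)^2+\tfrac12r^2+2A^2u^2+B^2v^2+\tfrac14(v-w)^2\le\|x\|^2 .
\end{equation}
So $\Psi$, $\Phi_0$ and $\Phi$ are $1$-smooth, and they satisfy \eqref{eq:QG} by Fact~\ref{fact:Hof}. Their orbits are taken with $g=0$ and $\beta=1$. We write $x_k=(p_k,r_k,u_k,v_k,w_k)$ and use superscripts for the coordinates of $y_k$, $m_k$ and $z_k$.

The first two terms of $\Phi_0$ are the \emph{side walls} of a narrow wedge. The pair $(p,r)$ moves into this wedge and hits its walls more and more often. Each impact excites the damped oscillator $u$. The sign of $u$ switches the curvature in the direction $v$, which makes $v$ grow. The coordinate $w$ transfers this growth to the limit.

Differentiating $\Psi$, we see that $\partial_v\Psi=\chi B^2v$ for some $\chi\in[0,1]$ at every point. Moreover,
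\begin{equation}\label{eq:gate}
B|v|<A|u|\quad\Longrightarrow\quad
\partial_u\Psi=A^2u,\qquad
\partial_v\Psi=\begin{cases}B^2v,&u>0,\\0,&u<0.\end{cases}
\end{equation}
If $v=0$, then $\partial_u\Psi=A^2u$ and $\partial_v\Psi=0$. Hence the subspace $v=0$ is invariant under orbits of $\Phi_0$. We first construct an orbit in this subspace.

\begin{proposition}\label{prop:ref}
Set $C_0:=60\cdot15^a$. For every large $K$ there are a starting point $(p_0,r_0,0,0,0)$, which converges as $K\to\infty$, and indices $K=k_1<\dots<k_J$ such that the orbit of $\Phi_0$ has the following properties.
\begin{enumerate}
\item $J\le2\log_2K$, $13K\le k_J\le15K$, and $k_j\equiv K\pmod{2n}$ for all $j$.
\item For $k<k_J$, a side wall is active at $y_k$ exactly when $k_j\le k\le k_j+4$ for some $j$, and the arguments of both side wall terms at $y_k$ have absolute value at least $K^{-a-\eps}$. Moreover, $y_k^r<\frac12$ for $K\le k\le k_J$.
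\item For $K<k\le k_J$, we have $y_k^u>0$ if and only if $k-K\in\{1,\dots,n\}$ modulo $2n$, and
\[
|y_k^u|\ge K^{-a-\eps/2}(\cos\omega)^{C_0(k_J-k)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Next we study the coordinate $v$.

\begin{lemma}\label{lem:res}
Consider a real orbit with $v_0=y_0=1$ and $v_{k+1}=(1-\chi_kB^2)y_k$, where $\chi_k\in[0,1]$. Call an index $k$ \emph{aligned} if $|m_k|\le B|v_k|$. Then the following hold.
\begin{enumerate}
\item There are infinitely many aligned indices, and $|v_k|\ge e^{-5k/n}$ for all large aligned $k$.
\item Let $k\ge n^2$ be aligned. Suppose that $\chi_{k+i}=1$ for $1\le i\le n$ and that $\chi_{k+i}=0$ for $n<i<2n$. Then $k+2n$ is aligned and $|v_{k+2n}|\ge3|v_k|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the implied constants do not depend on $n$. The vector $\xi_k:=(v_k,m_k/B)$ is never zero, because $v_1\ne0$ and all later steps are invertible. For $k\ge n^2$,
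\begin{equation}\label{eq:xi}
\xi_{k+1}=\left[\operatorname{Id}+B\begin{pmatrix}0&1\\-\chi_k&0\end{pmatrix}+O(n^{-2})\right]\xi_k .
\end{equation}

(i): If $k\ge n^2$ is not aligned, then $\varsigma_k:=Bv_k/m_k$ lies in $\left]-1,1\right[$, and \eqref{eq:xi} gives
\[
\varsigma_{k+1}=\varsigma_k+B(1+\chi_k\varsigma_k^2)+O(n^{-2})\ge\varsigma_k+B/2 .
\]
This cannot go on forever. Also, $\|\xi_{k+1}\|\ge e^{-4.9/n}\|\xi_k\|$ by \eqref{eq:xi}, since $3\pi/2<4.9$. This gives the lower bound.

(ii): Since $nB=3\pi/2$, the product of the $2n$ matrices in \eqref{eq:xi} is
\[
\begin{pmatrix}1&3\pi/2\\0&1\end{pmatrix}\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(1/n)
=\begin{pmatrix}3\pi/2&-1\\1&0\end{pmatrix}+O(1/n).
\]
The claim follows because $3\pi/2-1>3$.
\end{proof}

We can now prove the main result.

\begin{theorem}[the logarithmic modulus is sharp]\label{thm:lower}
Let $\delta>0$ and $V=\RR^{12}_+$. There is a five-dimensional affine subspace $U$ that meets $V$ and has the following property. For the problem in Example~\ref{ex:LF}, there is a point of $U$ every neighbourhood of which contains points $x\ne x'$ of $U$ with
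\[
\|Rx-Rx'\|\ge\Big(\log\frac1{\|x-x'\|}\Big)^{-(a-1)-\delta}.
\]
In particular, $R$ is not locally H\"older continuous of any order.
\end{theorem}

\begin{proof}
We first prove the estimate for $\Phi$. Since $-\log\cos\omega=O(n^{-2})$, we may take $n$ so large that
\begin{equation}\label{eq:n}
(\cos\omega)^{14C_0}\ge e^{-1/(4n)}.
\end{equation}
We also take $\eps<\delta$.

\emph{Step 1: the perturbation.}
The orbit of $\Psi$ from $(u,v)=(0,1)$ is bounded by Lemma~\ref{lem:rate}. Its second coordinate has the form considered in Lemma~\ref{lem:res}. Let $K$ be a large aligned index for it, and apply Proposition~\ref{prop:ref} with this $K$.

Keep the coefficients $\chi_k$ for $k\le K$. For $k>K$, set $\chi_k:=1$ if $k-K\in\{1,\dots,n\}$ modulo $2n$, and $\chi_k:=0$ otherwise. Let $(\hat v_k,\hat y_k)$ be the resulting real orbit, and define
\[
\zeta:=K^{-a-\eps},\qquad \eta:=\zeta/\hat v_{k_J}.
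\]
There are at least $6K/n$ periods of length $2n$ between $K$ and $k_J$. Hence Lemma~\ref{lem:res} yields
\begin{equation}\label{eq:eta}
|\eta|\le e^{-K/n},\qquad \eta\hat y_{k_J}\ge\zeta/2,\qquad
|\eta\hat y_k|\le C\zeta\,3^{-(k_J-k)/(2n)}\quad(K\le k\le k_J).
\end{equation}

\emph{Step 2: the perturbed orbit.}
Let $(x_k',y_k')$ be the orbit of $\Phi_0$ from $(p_0,r_0,0,\eta,0)$. We claim that
\begin{equation}\label{eq:claim}
(y_k')^v=\eta\hat y_k\qquad(k\le k_J).
\end{equation}
The function $\Psi$ is even in $v$ and positively homogeneous of degree two. So, until a side wall becomes active, the coordinates $(u,v)$ follow the orbit of $\Psi$ from Step~1, scaled by $(|\eta|,\eta)$, and $(p,r)$ are unperturbed. By Proposition~\ref{prop:ref}(ii) this lasts up to index $K$. Thus \eqref{eq:claim} holds for $k\le K+1$, and at index $K+1$ the two states differ by $O(|\eta|)$.

Let $K<k<k_J$. Suppose that, at each of the steps $K+1,\dots,k-1$, both orbits had the same active terms among the first three terms of $\Phi_0$, and that \eqref{eq:gate} applied to the perturbed orbit with the sign of $u$ given by Proposition~\ref{prop:ref}(iii). Then \eqref{eq:claim} holds at $k$, and the difference of the $(p,r,u)$-states has evolved linearly.

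An impact of five steps multiplies this difference by at most $C$. A stretch between impacts multiplies it by at most $CK$, by \eqref{eq:coast} and Lemma~\ref{lem:osc}(i). At index $k$ the difference is therefore at most
\[
C|\eta|(CK)^{J}\le e^{-K/(2n)} .
\]
By \eqref{eq:n}, this is negligible compared with the lower bounds in Proposition~\ref{prop:ref}(ii) and (iii). Furthermore, \eqref{eq:n} and \eqref{eq:eta} give $|\eta\hat y_k|\le CK^{-\eps/2}|y_k^u|$. Hence our supposition also holds at step $k$, and \eqref{eq:claim} follows by induction.

\emph{Step 3: the two limits.}
By \eqref{eq:eta} and the boundedness noted in Step~1, there is $N$, independent of $K$, such that $\eta\hat y_k\le\zeta/4$ for all $k\le k_J-N$. Since $\eta\hat y_{k_J}\ge\zeta/2$, some $l\in\left]k_J-N,k_J\right]$ satisfies
\[
\eta\hat y_l\ge w_0+\frac{\zeta}{4N},\qquad\text{where}\quad
w_0:=\max\Big\{\frac\zeta4,\ \max_{k<l}\eta\hat y_k\Big\}\le C\zeta .
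\]
Consider the orbits of $\Phi$ from
\[
x:=(p_0,r_0,0,0,w_0)\qquad\text{and}\qquad x':=(p_0,r_0,0,\eta,w_0).
\]
Along the first, $v_k=0$ and $w_k=w_0$ for all $k$. Along the second, the last term of $\Phi$ has zero gradient before step $l$, so \eqref{eq:claim} remains valid up to index $l$. Consequently $w_{l+1}-y_l^w\ge\zeta/(16N)$ on this orbit.

Because $\partial_w\Phi\le0$ everywhere, \eqref{eq:z} shows that $z_k^w$ is nondecreasing. Lemma~\ref{lem:rate} now gives
\[
\|Rx-Rx'\|\ge\frac{t_l\zeta}{16N}\ge cK^{1-a-\eps},
\qquad\text{while}\qquad K\le n\log\frac1{\|x-x'\|}.
\]
Since $\eps<\delta$, the desired inequality holds for large $K$. As $K\to\infty$ through the aligned indices, $x$ and $x'$ converge to a common point.

\emph{Step 4: passage to the orthant.}
By \eqref{eq:frame} there are $g_8,\dots,g_{12}\in\RR^5$ with $\sum_{i=1}^{12}g_ig_i^{\mathsf T}=\operatorname{Id}$. By Lemma~\ref{lem:rate}, all orbits in Step~3 lie in one ball. Choose $b_8,\dots,b_{12}>0$ so large that $\langle g_i,\cdot\rangle<b_i$ on this ball for $i\ge8$.

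The map $Ex:=(b_i-\langle g_i,x\rangle)_{i=1}^{12}$ is an affine isometry from $\RR^5$ onto an affine subspace $U$ of $\RR^{12}$, and $E0\in V$. On the ball we have $P_UP_VEx=E(x-\nabla\Phi(x))$. Hence $E$ carries our orbits to orbits of Example~\ref{ex:LF}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Steps 1--3 prove the same statement for Nesterov's gradient method applied to a sum of seven squared hinge terms in five variables.
\item A continuous semialgebraic map is H\"older continuous on compact sets, by the \L ojasiewicz inequality. So in Theorem~\ref{thm:lower} there is no semialgebraic function $G$ such that $Rx_0$ is always the unique minimizer of $G(\cdot,x_0)$ over $S$. In the affine-quadratic case, $G(s,x_0)=\|s-x_0\|^2$ is such a function.
\item Our subspace depends on $\delta$. We do not know whether one subspace can serve for all $\delta$, or what the smallest possible dimension is.
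\end{enumerate}
\end{remark}

\section{APG for the quadrant and a line}\label{sec:plane}

In this section we consider Example~\ref{ex:LF} with
\[
\boxed{V=\RR^2_+,\qquad U=\{((1-s)\cos\vartheta,\ s\sin\vartheta): s\in\RR\},\qquad 0<\vartheta<\pi/2.}
\]
Up to scaling, this covers every line that cuts a triangle from $V$. We identify $U$ with $\RR$ through the isometric coordinate $s$. Then $S=[0,1]$ and
\[
Ts=s\cos^2\vartheta\ \ (s<0),\qquad Ts=s\ \ (0\le s\le1),\qquad Ts=1+(s-1)\sin^2\vartheta\ \ (s>1).
\]
Thus there is a wall with angle $\vartheta$ at $0$, and a wall with angle $\pi/2-\vartheta$ at $1$.

Regularity is lost when an orbit reaches a wall very late. Fix $K\ge1$, and let $\Lambda(\eta)$ be the limit of the one-wall orbit with $z_K=-\eta$ and $m_K=-\nu_K$. Until its first contact this orbit satisfies $x_k=\rho_k-\eta$. Hence, near $\eta=0$, the function $\Lambda$ does not depend on $K$. Set
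\[
\gamma(\vartheta):=\frac{a+1}{a+2}\ \text{ if $\pi/\vartheta$ is an integer},\qquad
\gamma(\vartheta):=\frac{a-1}{a}\ \text{ otherwise}.
\]

\begin{lemma}\label{lem:late}
The function $\Lambda$ is H\"older continuous of order $\gamma(\vartheta)$ near $0$. It is not H\"older continuous of any larger order on any interval $\left]0,\eta_0\right[$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{theorem}[the exact H\"older exponent in the plane]\label{thm:plane}
The map $R\colon\RR^2\to S$ is locally H\"older continuous of order
\[
\gamma^*:=\begin{cases}\dfrac{a+1}{a+2},&\text{if }\vartheta\in\{\pi/6,\pi/4,\pi/3\},\\[2mm]
\dfrac{a-1}{a},&\text{otherwise},\end{cases}
\]
and of no larger order.
\end{theorem}

\begin{proof}
The solutions of $1/i+1/j=1/2$ in positive integers are $(3,6)$, $(4,4)$ and $(6,3)$. Therefore $\gamma^*=\min\{\gamma(\vartheta),\gamma(\pi/2-\vartheta)\}$.

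We first prove H\"older continuity. Fix $\bar x\in\RR^2$. Every orbit lies in $U$ from index $1$ on, and its state at a fixed index is a Lipschitz function of $x_0$.

Suppose that $0<R\bar x<1$. By Lemma~\ref{lem:rate}, there is $K$ such that $x_K$ and $z_K$ lie in $\left]0,1\right[$ for all $x_0$ near $\bar x$. These orbits coast from $K$ on, so $Rx_0=z_K$, which is Lipschitz in $x_0$.

By symmetry it remains to treat $R\bar x=0$. By Lemma~\ref{lem:rate} and Theorem~\ref{thm:upper}, there is $K$ such that $y_k<1$ for all $k\ge K$ and all $x_0$ near $\bar x$. Then $Rx_0=\mathcal R(z_K,m_K)$, where $\mathcal R$ is the limit of the one-wall orbit as a function of its state at index $K$. As above, $\mathcal R$ is locally Lipschitz at states where it is positive. By Lemma~\ref{lem:wall}, every other state has no contact, and hence has $z_K=0$ and $m_K\le0$. Near such a state with $m_K<0$, homogeneity gives
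\[
\mathcal R(z_K,m_K)=b\,\Lambda(-z_K/b),\qquad b:=-m_K/\nu_K .
\]
By Lemma~\ref{lem:late}, $\mathcal R$ is thus H\"older continuous of order $\gamma(\vartheta)$ on the unit circle. Being positively homogeneous, it is so on every bounded set.

We turn to optimality. Start on $U$ at $s=1+\lambda$, where $\lambda>0$. By Lemma~\ref{lem:wall}, applied to the wall at $1$, the orbit leaves this wall with
\[
x_k=1-\lambda(A_0-B_0\rho_k)=\lambda B_0(\rho_k-\eta),\qquad
\eta:=\frac{\lambda A_0-1}{\lambda B_0}.
\]
For $\lambda$ near $1/A_0$ its limit is $\lambda B_0\Lambda(\eta)$, and $\lambda\mapsto\eta$ is a local diffeomorphism. Lemma~\ref{lem:late} therefore excludes every order larger than $\gamma(\vartheta)$. Exchanging the walls excludes every order larger than $\gamma(\pi/2-\vartheta)$.
\end{proof}

\begin{example}
Let $U=\{(\xi_1,\xi_2):\xi_1+\xi_2=1\}$ and $t_k=(k+2)/2$. It is shown in \cite[Section~6]{MNPV} that $R(5,0)=(19/32,13/32)$. By homogeneity about $(1,0)$,
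\[
R(\tau,0)=(1,0)+\tfrac{13}{128}(\tau-1)\,(-1,1)\qquad\big(1\le\tau\le\tfrac{141}{13}\big).
\]
The orbits from $(\tau,0)$ and from $(\tau,1-\tau)\in U$ agree from index $1$ on. So the proof above shows that, on every bounded interval with left endpoint $141/13$, the map $\tau\mapsto R(\tau,0)$ is H\"older continuous of order $4/5$ and of no larger order. Alternating projections converge to $(1,0)$ from all these points.
\end{example}

\appendix
\section{Proof of Proposition~\ref{prop:ref}}\label{app:A}

We assume that $K\ge\eps^{-2}$, so that $\alpha_k=1+O(\eps^2)$ for $k\ge K$. We also assume that $\nu_K\le2\cdot15^a\nu_{15K}$.

Set $h:=\eps r$ and define the two \emph{gaps} as the linear functionals $d^\pm:=h\mp p$. If $y_k^r\le1$ and at most the side wall with sign $\pm$ is active, then step $k$ reads
\begin{equation}\label{eq:step}
p_{k+1}=y_k^p\mp I_k,\qquad h_{k+1}=y_k^h+\eps^2I_k,\qquad u_{k+1}=y_k^u\cos^2\omega+\eps I_k,
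\end{equation}
where $I_k:=\frac13(-d^\pm(y_k)-\eps y_k^u)_+$. We set
\[
s_k:=-m_k^h,\qquad H_k:=h_k\nu_k/s_k .
\]
While $h$ coasts, both $s_k/\nu_k$ and $\rho_k-H_k$ are constant, by \eqref{eq:coast}.

We shall fix $r_0$ and find $p_0$ by nested intervals. Let $\mathcal J$ be a compact interval of values of $p_0$, and let $\Delta$ denote the difference of a quantity between the endpoints of $\mathcal J$. Given an index $k$ and a sign, define the closing speed $\sigma:=-d^\pm(m_k)$ and the phase $\varphi:=d^\pm(x_k)/\sigma$. We call $(k,\mathcal J)$ \emph{good} if the following hold for one of the two signs.
\begin{enumerate}[label=(\alph*)]
\item $K\le k\le15K$, $k\equiv K\pmod{2n}$, and the state at $k$ is an affine function of $p_0\in\mathcal J$.
\item On $\mathcal J$ we have $0<s_k\le\sigma\le4s_k$ and $|u_k|+|m_k^u|\le\eps^2\sigma$, and $\varphi$ maps $\mathcal J$ bijectively onto $[\frac14,\frac12]$.
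\item $|\Delta m_k^p|+|\Delta m_k^h|+|\Delta u_k|+|\Delta m_k^u|\le\eps^{1/2}|\Delta p_k|$ and $|\Delta h_k|\le\eps^{1/4}|\Delta p_k|$.
\end{enumerate}
Comparing $d^\pm(x_k)=\varphi\sigma$ at the two endpoints shows that $|\Delta p_k|=(\frac14+O(\eps^{1/4}))\sigma$ and that $\sigma$ varies on $\mathcal J$ by a factor $1+O(\eps^{1/2})$.

\emph{Step 1: the first good pair.}
Until a side wall is active, $p$ is constant, $u=0$, and $1-r$ is a one-wall orbit with angle $\pi/4$. With the constants of \eqref{eq:launch}, take $r_0:=1+\lambda$, where $\lambda:=1/(A_0-B_0\rho_{14K})$. After a bounded number of steps,
\[
r_k=\lambda B_0(\rho_k-\rho_{14K}).
\]
Hence $s_K\asymp\eps K^{-a}$, $\rho_K-H_K=\rho_{14K}$ and $h_K/s_K\asymp K$. For $p_0$ in
\[
\mathcal J_1:=[h_K-\tfrac12s_K,\ h_K-\tfrac14s_K],
\]
both gaps at $y_k$ are at least $s_K/4$ for all $k<K$. So $(K,\mathcal J_1)$ is good with the sign $+$. Note that $(p_0,r_0)\to(0,1+1/A_0)$ as $K\to\infty$.

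In Steps 2--4 we take the last good pair $(k,\mathcal J)$ constructed so far and suppose that $h_k\ge s_k/\eps$ on $\mathcal J$. We construct a good pair $(k',\mathcal J')$ with the opposite sign such that $\mathcal J'\subseteq\mathcal J$ and
\begin{equation}\label{eq:H}
H_k/10\le H_{k'}\le H_k/2\quad\text{on }\mathcal J' .
\end{equation}

\emph{Step 2: the impact.}
By \eqref{eq:step}, for a bounded number of steps the quantity $d^\pm/\sigma$ follows, up to $O(\eps^2)$, the model
\[
\bar x_{i+1}=\bar y_i+\tfrac13(-\bar y_i)_+,\qquad \bar y_{i+1}=2\bar x_{i+1}-\bar x_i,\qquad
(\bar x_0,\bar y_0)=(\varphi,\varphi-1).
\]
The opposite gap is at least $c\sigma/\eps$, so that wall is inactive. The values $\bar y_0,\dots,\bar y_5$ are
\[
\varphi-1,\quad \frac{\varphi-4}{3},\quad -\frac{2(\varphi+5)}9,\quad -\frac{2(7\varphi+8)}{27},\quad
-\frac{4(11\varphi+1)}{81},\quad \frac{4(20-23\varphi)}{243}.
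\]
For $\varphi\in[\frac14,\frac12]$ the first five are negative and the last is positive. So the wall is active at exactly the steps $k,\dots,k+4$, and $I_{k+l}=\sigma(\bar I_l+O(\eps^2))$ for $0\le l\le4$, where $\bar I_l:=-\bar y_l/3$. Moreover,
\begin{equation}\label{eq:out}
d^\pm(y_{k+5})\ge c\sigma,\qquad
d^\pm(m_{k+5})=\sigma\Big(\frac{88-4\varphi}{243}+O(\eps^2)\Big),\qquad
s_{k+5}=s_k(1+O(\eps^2)).
\end{equation}

These five steps apply the same linear map for all $p_0\in\mathcal J$. Up to $O(\eps)$ in its coefficients, this map gives $d^\pm(m_{k+5})=(88\sigma-4d^\pm(x_k))/243$ and $m_{k+5}^h=m_k^h$. In view of (c),
\begin{equation}\label{eq:dout}
|\Delta m_{k+5}^p|\asymp\sigma,\qquad |\Delta m_{k+5}^h|\le C\eps^{1/2}\sigma,
\end{equation}
and all other differences in the $(p,h,u)$-state at index $k+5$ are $O(\sigma)$.

\emph{Step 3: the flight.}
For every $p_0\in\mathcal J$, continue the orbit from $k+5$ with the side walls removed. This continuation is affine in $p_0$, and it is the true orbit until a side wall becomes active. In it, $p$ and $h$ coast, so $d^\pm$ increases. Since $d^++d^-=2h$, \eqref{eq:out} shows that the opposite gap closes at a speed $-d^\mp(m_l)=Qs_l$, where
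\begin{equation}\label{eq:Q}
Q=2+\frac{88-4\varphi}{243}\cdot\frac{\sigma}{s_k}+O(\eps^2)\in[2.3,\,3.5]
\end{equation}
does not depend on $l$.

By \eqref{eq:step}, the impact at $k$ changes $\rho_l-H_l$ by $O(\eps^2H_k)$. Summing over the impacts so far and using \eqref{eq:H} for the earlier ones, we obtain
\begin{equation}\label{eq:time}
\rho_l-H_l=\rho_{14K}\,(1+O(\eps^2)).
\end{equation}
In particular $h_l<0$, and therefore $d^\mp(x_l)<0$, at $l=15K-2n$.

We now determine $u$. Suppose for a moment that $u_k=m_k^u=0$, that the impulses are exactly $\sigma\bar I_l$, and that all $\alpha_l$ equal $1$. Solving \eqref{eq:step} then gives
\[
y_{k+i}^u=\eps\sigma\,\frac{\cos^{i-2}\omega}{\sin\omega}
\sum_{l<\min\{i,5\}}\frac{\bar I_l}{\cos^l\omega}\,\sin((i+1-l)\omega).
\]
For $1\le i\le5$ all terms are positive. For $i\ge5$ the sum is a positive multiple of $\sin((i+1-i_0)\omega)$, where, uniformly in $\varphi\in[\frac14,\frac12]$,
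\[
\lim_{n\to\infty}i_0=\frac{\sum_l l\bar I_l}{\sum_l\bar I_l}=\frac{448+311\varphi}{331-4\varphi}\in[1.59,\,1.84].
\]
So $i_0\in[1.5,1.9]$ for large $n$. The sine is then bounded away from zero, and it is positive exactly when $i\in\{1,\dots,n\}$ modulo $2n$.

By (b), Step~2 and Lemma~\ref{lem:osc}(i), the true value of $y_{k+i}^u$ differs from the displayed one by a positive factor $\asymp1$ and an error $O(\eps^2\sigma\cos^i\omega)$. Hence, for $i\ge1$ and $k+i\le15K$, it has the same sign, and
\begin{equation}\label{eq:u}
c\,\eps\sigma\cos^i\omega\le|y_{k+i}^u|,\qquad
|u_{k+i}|+|m_{k+i}^u|\le C\eps\sigma\cos^i\omega .
\end{equation}

\emph{Step 4: the next good pair.}
Let $l_0$ be the first index at which $d^\mp(x_{l_0})\le0$ for one of the endpoints of $\mathcal J$. Choose $k'\in\left[l_0,l_0+2n\right[$ with $k'\equiv K\pmod{2n}$. Then $k'\le15K$. Also $k'-k\ge c/\eps$, because the gap starts above $c\sigma/\eps$ and closes at speed $O(\sigma)$. From \eqref{eq:dout} and \eqref{eq:coast} we get
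\[
|\Delta p_{k'}|\asymp(k'-k)\sigma,\qquad |\Delta h_{k'}|\le C\eps^{1/2}(k'-k)\sigma .
\]
The differences of $m^p$, $m^h$, $u$ and $m^u$ at $k'$ are $O(\sigma)$. This proves (c) at $k'$ for $\mathcal J$, and hence, by affinity, for all its subintervals.

At both endpoints $d^\mp(x_{k'})\ge-C\sigma$, at one of them $d^\mp(x_{k'})\le0$, and the two values differ by at least $c\sigma/\eps$. The new closing speed is $\sigma'=Qs_{k'}\asymp\sigma$. So the new phase, which is a quotient of affine functions, maps a subinterval $\mathcal J'$ bijectively onto $[\frac14,\frac12]$.

On $\mathcal J'$ both gaps at $y_l$ are at least $c\sigma$ for $k+5\le l<k'$, whereas $\eps y_l^u=O(\eps^2\sigma)$. Thus the continuation is the true orbit up to $k'$. Condition (b) follows from \eqref{eq:Q}, \eqref{eq:u} and $k'-k\ge c/\eps$. Finally, during the flight the opposite gap decreases by $2h_k+O(\sigma)$, and $h$ decreases by $1/Q$ times this amount. Hence $h_{k'}=h_k(1-2/Q+O(\eps))$, which gives \eqref{eq:H}.

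\emph{Step 5: conclusion.}
We repeat Steps 2--4 until we reach a good pair $(k_J,\mathcal J_J)$ for which $h_{k_J}<s_{k_J}/\eps$ at some $p_0\in\mathcal J_J$, and we fix this $p_0$. Before that, $H_{k_j}\ge\nu_{15K}$, whereas $H_K\le CK\nu_{15K}$. So \eqref{eq:H} gives $J\le2\log_2K$. Since $H_{k_J}<\nu_K/\eps=o(\rho_K)$, formula \eqref{eq:time} gives $k_J\ge13K$. This proves (i).

Each impact multiplies $s_k/\nu_k$ by $1+O(\eps^2)$. Therefore all closing speeds satisfy
\begin{equation}\label{eq:sigma}
\sigma\ge c\,\eps K^{-a-C\eps^2}.
\end{equation}
Steps 1, 2 and 4 bound the absolute values of the side wall arguments below by $c\sigma$. Also, $r$ decreases after index $K$, and $r_K\to0$. This proves (ii).

By \eqref{eq:H} and the estimate preceding \eqref{eq:time}, we have $H_{k_j}/3\le\rho_{k_j}-\rho_{k_{j+1}}\le H_{k_j}$. Using \eqref{eq:z} and \eqref{eq:H}, we deduce that
\[
k_{j+1}-k_j\le C_0(k_{j+2}-k_{j+1})\quad(j\le J-2),\qquad k_J-k_{J-1}\le10/\eps .
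\]
Thus $k-k_j\le C_0(k_J-k)+10/\eps$ whenever $k_j<k\le k_{j+1}$. Combining this with \eqref{eq:u}, \eqref{eq:sigma} and the signs found in Step~3 proves (iii), provided that $C\eps^2<\eps/2$ and $K$ is large. \qed

\section{Proof of Lemma~\ref{lem:late}}\label{app:B}

For $\eta\le0$ there is no contact, and $\Lambda(\eta)=-\eta$. For $\eta>0$ there is a contact. By Lemma~\ref{lem:wall}, both $x_l$ and $z_l$ are then positive at some later index $l$. This persists for nearby $\eta$, and there $\Lambda=z_l$. So $\Lambda$ is locally Lipschitz on $\left]0,+\infty\right[$.

Let $k$ be large and consider the \emph{cell} $\rho_{k+1}<\eta\le\rho_k$, whose length is $\nu_k\asymp k^{-a}$. On this cell the first contact is step $k$, and
\[
x_k=\varphi\nu_k,\qquad m_k=-\nu_k,\qquad \varphi:=(\rho_k-\eta)/\nu_k\in\left[0,1\right[ .
\]

\emph{The number of contacts.}
Let $\hat x$ be the continuation of this state in which every step is $\hat x_{l+1}=\hat y_l\cos^2\vartheta$. The number $N$ of contacts is the number of consecutive negative terms at the start of $\hat x_{k+1},\hat x_{k+2},\dots$. Since $\hat x_k\ge0>\hat x_{k+1}$, Lemma~\ref{lem:osc}(ii) gives, for bounded $i$,
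\begin{equation}\label{eq:sin}
\hat x_{k+i}=-M_i\big(\sin(i\vartheta_k-\psi)+O(k^{-5/2})\big),\qquad M_i\asymp\nu_k,\quad 0\le\psi<\vartheta_k .
\end{equation}
Here $\psi=0$ for $\varphi=0$. The formula also holds at $\varphi=1$, with $\psi=\vartheta_k$.

Set $N_0:=\lfloor\pi/\vartheta\rfloor$. For $2\le i\le N_0$ the angle in \eqref{eq:sin} lies in $[\vartheta_k,\pi-ck^{-2}]$. For $i=N_0+2$ it lies in $[\pi+c,2\pi-c]$. Hence $N=N_0+1$ if $\hat x_{k+N_0+1}<0$, and $N=N_0$ otherwise. Because $\hat x_{k+N_0+1}$ is affine in $\eta$, this splits the cell into at most two intervals.

\emph{The slopes.}
On each of these intervals, $\Lambda=x_{k+N}+t_{k+N}m_{k+N}$ is affine, and
\begin{equation}\label{eq:size}
|\Lambda|\le Ck^{1-a}.
\end{equation}
The derivative of $(x_k,m_k)$ with respect to $\eta$ is $(-1,0)$. If all $\alpha_l$ are replaced by $1$, then $N$ contact steps map $(x,m)=(1,0)$ to
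\[
\big(\cos^N\vartheta\cos N\vartheta,\ -\cos^{N-1}\vartheta\sin\vartheta\sin N\vartheta\big).
\]
Since $\alpha_l=1+O(1/k)$, it follows that
\begin{equation}\label{eq:slope}
\Lambda'(\eta)=t_k\cos^{N-1}\vartheta\,\sin\vartheta\,\sin N\vartheta+O(1).
\end{equation}

\emph{Case 1: $\pi/\vartheta$ is not an integer.}
Then $|\Lambda'|\asymp k$ for both values of $N$. One of the two intervals has length $\asymp k^{-a}$, and across it $\Lambda$ changes by $\asymp k^{1-a}$. This excludes every order larger than $(a-1)/a$.

Now take two small positive numbers at distance $\ell$, the larger of which lies in cell $k$. If they lie in the same cell or in adjacent cells, then $\ell\le Ck^{-a}$ and their values differ by at most $Ck\ell$. Otherwise $\ell\ge ck^{-a}$, and \eqref{eq:size} applies. In both cases the difference is at most $C\ell^{(a-1)/a}$.

\emph{Case 2: $N_0\vartheta=\pi$.}
By \eqref{eq:slope}, the slope is $O(1)$ where $N=N_0$, and its absolute value is $\asymp k$ where $N=N_0+1$. By \eqref{eq:sin}, the affine function $\varphi\mapsto\hat x_{k+N_0+1}/\nu_k$ is positive and $\asymp1$ at $\varphi=0$. At $\varphi=1$ it is negative, with absolute value $\asymp\sin(N_0\vartheta_k)\asymp k^{-2}$. So the steep part of the cell has length $\asymp k^{-a-2}$, and across it $\Lambda$ changes by $\asymp k^{-a-1}$. This excludes every order larger than $(a+1)/(a+2)$.

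Consider an interval of length $\ell$ consisting of small positive numbers. The variation of $\Lambda$ over a whole cell is at most $C$ times the length of the cell. Apart from a term $C\ell$, only the steep parts of at most two partly covered cells contribute. Each contributes at most
\[
Ck\min\{\ell,k^{-a-2}\}\le C\ell^{(a+1)/(a+2)} .
\]

In both cases \eqref{eq:size} shows that $\Lambda$ is continuous at $0$, so the estimate extends to a neighbourhood of $0$. \qed

\begin{thebibliography}{99}\small
\bibitem{AK} A. Attia and T. Koren, Algorithmic instabilities of accelerated gradient descent, arXiv:2102.02167, 2021.
\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere and A. Rondepierre, Strong convergence of FISTA iterates under H\"olderian and quadratic growth conditions, arXiv:2407.17063, 2024.
\bibitem{BBGM} S. Bartz, H.H. Bauschke, Y. Gao and W.M. Moursi, Strong convergence of FISTA for affinely constrained convex quadratic minimization, arXiv:2604.01636, 2026.
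\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BM} H.H. Bauschke and W.M. Moursi, Understanding FISTA's weak convergence: A step-by-step introduction to the 2025 milestone, arXiv:2601.15398, 2026.
\bibitem{BTu} H.H. Bauschke and T.T. Tung, FISTA converges only weakly, arXiv:2612.10287, 2026.
\bibitem{BT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.
\bibitem{BeM} B. Bernu and R. Mazighi, One-dimensional bounce of inelastically colliding marbles on a wall, \emph{J. Phys. A} 23 (1990).
\bibitem{BFN} R.I. Bo\c t, J. Fadili and D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715, 2025.
\bibitem{CD} A. Chambolle and C. Dossal, On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm'', \emph{J. Optim. Theory Appl.} 166 (2015), 968--982.
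\bibitem{CJY} Y. Chen, C. Jin and B. Yu, Stability and convergence trade-off of iterative optimization algorithms, arXiv:1804.01619, 2018.
\bibitem{Hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{JR} U. Jang and E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof, arXiv:2510.23513, 2025.
\bibitem{LWL} H. Liu, T. Wang and Z. Liu, Convergence rate of inertial forward--backward algorithms based on the local error bound condition, \emph{IMA J. Numer. Anal.} 44 (2024).
\bibitem{MY} S. McNamara and W.R. Young, Inelastic collapse and clumping in a one-dimensional granular medium, \emph{Phys. Fluids A} 4 (1992).
\bibitem{MNPV} W.M. Moursi, A. Naguib, V. Pavlovic and S.A. Vavasis, Accelerated proximal gradient methods in the affine-quadratic case: Strong convergence and limit identification, arXiv:2511.06560, 2025.
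\bibitem{Nes} Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Dokl. Akad. Nauk SSSR} 269 (1983), 543--547.
\bibitem{YM} H. Yuan and T. Ma, Federated accelerated stochastic gradient descent, arXiv:2006.08950, 2020.
\end{thebibliography}

\end{document}
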